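# Approximating the Outlier-Free Gaussian Process Posterior under Huber Contamination, for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Gaussian processes (GPs), including their computation-aware versions, are usually justified by showing that one outlier has finite influence. That property does not say how close the result is to the posterior that clean data would have given. We bound this distance for every kernel and every set of inputs. In our model the latent function is drawn from the prior. Each response is replaced, independently with a small known probability $\varepsilon$, by an adversary who sees the clean responses so far but not the latent function. We study a closed-form, one-pass update that gives implausible responses a *negative* weight. Its expected Kullback–Leibler divergence from the exact clean posterior is at most an absolute constant times

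$$\log(1/\varepsilon)\Big[\sum_{t\le n}\log(1+\varepsilon v_t/\sigma^2)+\varepsilon^2n\Big],$$

where $v_t$ are the predictive variances of the clean GP and $\sigma^2$ is the noise variance. Limited computation adds one trace term. No bound on the signal is needed, so the result covers all linear-Gaussian state-space models with scalar observations. A lower bound for all procedures shows that the rate is optimal up to the factor $\log(1/\varepsilon)$ under explicit regularity conditions.

## 1 Introduction

GP regression (Rasmussen and Williams, 2006) is valued for its closed-form posterior, but a single bad response can move that posterior arbitrarily far. Robust conjugate GPs (RCGPs, Altamirano *et al.*, 2024) keep the closed form and discount extreme responses. The paper *Computation-Aware Robust Gaussian Processes* (Anonymous, 2024), which is our starting point, combines them with the limited-computation framework of Wenger *et al.* (2022). Sinaga *et al.* (2025) develop this combination for Bayesian optimization. Duran-Martin *et al.* (2024) and Laplante *et al.* (2025) give sequential robust updates.

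The guarantee in this line of work is a bounded posterior influence function (PIF). It concerns one outlier, its constants depend on the data, and it compares a robust method with itself. A method that ignores the data also satisfies it. The guarantee a user needs is that, with many outliers and limited computation, the reported distribution stays close to the *exact posterior given clean data*.

Two groups of results come closest to this.

Ezzerg *et al.* (2025) bound the distance between an RCGP mean and an outlier-free GP mean by $C_w\sqrt{T_c}$ posterior standard deviations. Here $T_c$ counts the outliers, which may be placed anywhere, and $C_w$ grows with the range of the latent function.

Chen *et al.* (2021) study randomly placed outliers in linear and kernel regression. They obtain squared error $\sigma^2\varepsilon^2\log(1/\varepsilon)$ per point, plus vanishing terms that are polynomial in the range. Chen *et al.* (2022) treat Kalman filtering for completely observable systems whose transition matrix has bounded powers. These two papers allow larger $\varepsilon$ and a better-informed adversary than our main theorem. Their guarantees concern point estimates, whereas ours concerns the whole posterior and has constants that do not depend on the kernel.

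**Contributions.** We analyze a conjugate update with signed weights, which we call SignGP.

- We bound its expected divergence from the exact clean posterior, for every kernel, input sequence and response-independent set of actions. The result assumes a well-specified prior, a small contamination rate and a causal adversary.
- We prove a lower bound for every kernel and every procedure. It matches the upper bound up to $\log(1/\varepsilon)$ under conditions given in Section 4.
- We give a weaker guarantee, including confidence bands, when the adversary knows the latent function and the inputs are adaptive.
- We show that RCGPs with a fixed weight function cannot match the range-free accuracy of SignGP.

## 2 Preliminaries

Let $f\sim\mathcal{GP}(0,k)$, and let $\mathcal H_k$ be the reproducing kernel Hilbert space of $k$. A nonzero prior mean can be subtracted from the data. Fix inputs $\mathbf x_1,\dots,\mathbf x_n$ with kernel matrix $\mathbf K$. The *clean* responses are

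$$y_t^*=f(\mathbf x_t)+\xi_t,\qquad \xi_t\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2),$$

with $\sigma>0$ known. Write $\mathcal{GP}(\mu_t,k_t)$ for the exact posterior given $y^*_1,\dots,y^*_t$, and $\pi_*$ for this posterior at $t=n$. The predictive variances and the information gain are

$$v_t=k_{t-1}(\mathbf x_t,\mathbf x_t),\qquad \gamma=\tfrac12\log\det(\mathbf I+\sigma^{-2}\mathbf K)=\tfrac12\sum_{t=1}^n\log(1+v_t/\sigma^2).\tag{1}$$

**Robust conjugate Gaussian process.** Given a weight function $w(\mathbf x,y)>0$, the RCGP is the GP posterior in which the $t$-th noise variance is replaced by $\sigma^4/(2w^2(\mathbf x_t,y_t))$ and the response by $y_t-\sigma^2\partial_y\log w^2(\mathbf x_t,y_t)$.

**Contamination.** We use the model of Huber (1964). Let $b_1,\dots,b_n$ be independent Bernoulli$(\varepsilon)$ variables, independent of everything else. If $b_t=0$ we observe $y_t=y_t^*$. If $b_t=1$ an adversary chooses $y_t\in\mathbb R$. The $b_t$ are not revealed to us.

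The adversary is *causal* if $y_t$ is a measurable function of $y^*_1,\dots,y^*_t$, of $b_1,\dots,b_t$, and of an independent random seed. Such an adversary can track the state of our algorithm exactly, and its outliers can have any size.

**Posterior influence.** For a procedure that outputs a distribution $\hat\pi$ from $y_1,\dots,y_n$, we study $\mathbb E\,\mathrm{KL}(\pi_*\|\hat\pi)$. This is the PIF with all outliers acting together and with the exact clean posterior as the reference. Reporting the prior gives the value $\gamma$.

## 3 Signed computation-aware GPs

Choose points $\mathbf z_j$, for instance the training inputs, and action vectors $\mathbf s_1,\dots,\mathbf s_i$. These may depend on the inputs but not on the responses. Let $V\subseteq\mathcal H_k$ be the span of the $i$ functions $\sum_j[\mathbf s_l]_j\,k(\cdot,\mathbf z_j)$. We also allow $V=\mathcal H_k$, which corresponds to exact computation. Let $\phi(\mathbf x)$ be the orthogonal projection of $k(\cdot,\mathbf x)$ onto $V$. The *computational uncertainty* is

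$$k^{\text{comp}}(\mathbf x,\mathbf x')=k(\mathbf x,\mathbf x')-\langle\phi(\mathbf x),\phi(\mathbf x')\rangle .$$

Thus the actions define inducing variables, as in Titsias (2009). In Wenger *et al.* (2022) they project the responses instead.

The update has a threshold $\tau$ and a cap $h$:

$$\tau^2=120\log(1/\varepsilon),\qquad h=\frac{c_0}{\varepsilon\tau^2},\qquad c_0=10^{-4}.\tag{2}$$

Fix an absolute constant $\varepsilon_0>0$ such that $\log(1/\varepsilon)\ge7$ and $h\ge6$ for all $\varepsilon\le\varepsilon_0$. These numbers are chosen to keep the proof short, and they make $\varepsilon_0$ very small.

Start from $\hat\mu_0=0$ and $c_0(\cdot,\cdot)=k-k^{\text{comp}}$, where $c_t(\cdot,\cdot)$ denotes a covariance function. At step $t$ compute

$$r_t=y_t-\hat\mu_{t-1}(\mathbf x_t),\quad g_t=c_{t-1}(\cdot,\mathbf x_t),\quad q_t=g_t(\mathbf x_t),\quad \nu_t=\max(\sigma^2,q_t/h).$$

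If $r_t^2\le\tau^2(\sigma^2+q_t)$, *accept* the response:

$$\hat\mu_t=\hat\mu_{t-1}+\frac{r_t\,g_t}{\nu_t+q_t},\qquad c_t=c_{t-1}-\frac{g_t\otimes g_t}{\nu_t+q_t}.\tag{3}$$

Otherwise *reject* it:

$$\hat\mu_t=\hat\mu_{t-1},\qquad c_t=c_{t-1}+\frac{g_t\otimes g_t}{\sigma^2+q_t}.\tag{4}$$

The SignGP posterior is $\hat\pi_t=\mathcal{GP}(\hat\mu_t,\hat k_t)$, with *combined uncertainty* $\hat k_t=c_t+k^{\text{comp}}$.

When $q_t\le h\sigma^2$, Equation 3 is the ordinary Bayes update. Equation 4 *adds* the amount of covariance that the Bayes update would have removed. To see why, note that an adversary can report values that agree with a wrong prediction. The variance then shrinks around the error, and honest responses start to look like outliers. Discounting those responses leaves the error in place. Equation 4 instead widens the posterior until they are accepted again.

Given the features $\phi(\mathbf x_t)$, each step costs $O(i^2)$. In a linear-Gaussian state-space model with scalar observations and $V=\mathcal H_k$, Equations 3 and 4 replace the measurement step of the Kalman filter at the same cost. For fixed inputs, $\hat k_n$ takes finitely many values and $\hat\mu_n$ is bounded uniformly in the responses, so the classical PIF is bounded.

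The ingredients have precedents. Validation gates are standard in tracking (Bar-Shalom and Fortmann, 1988). Covariances that grow after a surprising or missing measurement appear in Masreliez (1975) and Li (1998). Ezzerg *et al.* (2025) use the exact Bayes update for small residuals, and the cap is a form of the uncertainty weighting of He *et al.* (2022). Our contribution is the guarantee for this combination.

## 4 Theoretical results

This section establishes four things:

- Closeness to the clean posterior (Theorem 1), with consequences for coverage and prediction (Corollary 2).
- A lower bound for all procedures (Theorem 3).
- A worst-case interpretation of the combined uncertainty (Proposition 4).
- A limitation of fixed weight functions (Proposition 5).

Throughout, $C$ and $c$ denote positive absolute constants whose values may change between lines.

**Theorem 1.** *(Closeness to the clean posterior)* Let $0<\varepsilon\le\varepsilon_0$ and $f\sim\mathcal{GP}(0,k)$. Define

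$$\mathcal R=\underbrace{\log\frac1\varepsilon\Big[\sum_{t=1}^n\log\Big(1+\frac{\varepsilon v_t}{\sigma^2}\Big)+\varepsilon^2n\Big]}_{\text{contamination}}+\underbrace{\frac1{\sigma^2}\sum_{t=1}^nk^{\text{comp}}(\mathbf x_t,\mathbf x_t)}_{\text{computation}}.\tag{5}$$

For every kernel, all fixed inputs and actions, and every causal adversary,

$$\mathbb E\,\mathrm{KL}(\pi_*\|\hat\pi_n)\le C\mathcal R,\tag{6}$$

$$\sum_{t=1}^n\mathbb E\,\frac{(\hat\mu_{t-1}(\mathbf x_t)-\mu_{t-1}(\mathbf x_t))^2+|\hat k_{t-1}(\mathbf x_t,\mathbf x_t)-v_t|}{\sigma^2+\hat k_{t-1}(\mathbf x_t,\mathbf x_t)}\le C\mathcal R.\tag{7}$$

There are about $\varepsilon n$ outliers, but their systematic effect is only of order $\varepsilon^2n\log(1/\varepsilon)$, whatever the amplitude of $f$. The amplitude enters the contamination term only through the logarithms of the $v_t$. Each step with $v_t\le\sigma^2$ contributes at most $\varepsilon v_t/\sigma^2$ to the first sum in Equation 5, and together these steps contribute at most $3\varepsilon\gamma$.

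The computation term is the trace that already governs sparse GPs on clean data (Burt *et al.*, 2019). It is dominated by the contamination term once $k^{\text{comp}}(\mathbf x,\mathbf x)\le\varepsilon^2\sigma^2$ everywhere. For a continuous kernel on a compact domain and fixed $\varepsilon$, this needs a number of inducing points that does not depend on $n$. The cost is then linear in $n$.

For $\varepsilon_0<\varepsilon\le1/2$, the prior itself satisfies Equations 6 and 7 with a larger $C$. The content of the theorem is therefore its dependence on small $\varepsilon$.

**Corollary 2.** *(Coverage and prediction)* Under the conditions of Theorem 1, let $A$ be any set of functions chosen measurably from the observed data with $\hat\pi_n(A)=1-\alpha$. Then

$$|\mathbb P(f\in A)-(1-\alpha)|\le C\sqrt{\mathcal R}.\tag{8}$$

Moreover,

$$\sum_{t=1}^n\mathbb E\min\{(f(\mathbf x_t)-\hat\mu_{t-1}(\mathbf x_t))^2,\sigma^2\}\le\sum_{t=1}^n\min\{v_t,\sigma^2\}+C\sigma^2\mathcal R.\tag{9}$$

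In Equation 9 the errors $v_t$ of the clean GP appear with constant one. The truncation cannot be removed for all kernels: in sufficiently unstable systems, even erasures make the mean squared error unbounded (Sinopoli *et al.*, 2004).

As an example of Equation 8, take a fixed bounded kernel with $\gamma=O(\sqrt{n/\log n})$ and exact computation. If the expected number of outliers is $o(\sqrt{n/\log n})$, then all credible sets have asymptotically nominal coverage under the prior.

For the lower bound, let $N\ge1$ be the number of eigenvalues of $\mathbf K$ that are at least $\sigma^2$. Let $\mathbf P$ be the projector onto their eigenvectors, and let $\chi=(n/N)\max_t\mathbf P_{tt}$ be its coherence.

**Theorem 3.** *(Lower bound)* Let $0<\varepsilon<1$. For every kernel, all fixed inputs and every procedure $\hat\pi$, Gaussian or not, some causal adversary forces

$$\mathbb E\,\mathrm{KL}(\pi_*\|\hat\pi)\ge c\,\big(\varepsilon N+\min\{N,\varepsilon^2n/\chi\}\big).\tag{10}$$

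If $\mathbf K$ is diagonal and $\hat\pi$ is Gaussian, some causal adversary forces

$$\mathbb E\,\mathrm{KL}(\pi_*\|\hat\pi)\ge\tfrac12\sum_{t=1}^n\log(1+\varepsilon v_t/\sigma^2).\tag{11}$$

Equation 11 shows that the first sum in Equation 5 has the right form for Gaussian outputs.

To compare Equations 6 and 10, suppose that $\max_tv_t\le L\sigma^2$, $\gamma\le LN$, $\chi\le L$ and $\varepsilon^2n\le N$. The first sum in Equation 5 is then at most $2(1+L)\varepsilon\gamma$. Hence, for $\varepsilon\le\varepsilon_0$, the best achievable divergence is of order

$$\varepsilon N+\varepsilon^2n,$$

and SignGP with exact computation attains it, up to $\log(1/\varepsilon)$ and constants depending on $L$. If instead $\varepsilon^2n\ge N$, no procedure improves on the prior's divergence $\gamma$ by more than a factor depending on $L$.

These conditions do not bound the signal. Consider the random walk $k(s,t)=\eta\min(s,t)$ observed at $1,\dots,n$, with $n\ge3$ and $\sigma^2/n\le\eta\le\sigma^2$. It has $v_t\le2\sigma^2$, eigenvalues of order $\eta n^2/j^2$, and sine eigenvectors. So $\gamma\asymp N\asymp n\sqrt\eta/\sigma$ and $\chi\le2$, while the prior variance $\eta n$ can diverge.

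The next result drops both the prior on $f$ and the restriction that the adversary does not know $f$. It bounds the error relative to $f$, up to constant factors.

**Proposition 4.** *(Combined uncertainty as a worst-case error)* Let $0<\varepsilon\le\varepsilon_0$, fix $V$, and let $f$ be a fixed function known to the adversary. Each $\mathbf x_t$ may depend on $f$ and on the past, and $(\xi_t,b_t)$ is independent of the past and of $\mathbf x_t$. Let $\bar\gamma<\infty$ be the supremum of $\gamma$ over all sets of $n$ inputs. For every $g\in V$,

$$\sum_{t=1}^n\mathbb E\frac{(f(\mathbf x_t)-\hat\mu_{t-1}(\mathbf x_t))^2+q_t}{\sigma^2+q_t}\le C\Big[\|g\|^2_{\mathcal H_k}+\bar\gamma+\varepsilon^2n\log\frac1\varepsilon+\sum_{t=1}^n\frac{\mathbb E(f-g)^2(\mathbf x_t)}{\sigma^2}\Big].\tag{12}$$

If $\|f\|_{\mathcal H_k}\le B$ and $\kappa=\sup_{\mathbf x}k^{\text{comp}}(\mathbf x,\mathbf x)$, then with probability at least $1-\alpha$, for all $t\le n$ and all $\mathbf x$,

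$$(f(\mathbf x)-\hat\mu_t(\mathbf x))^2\le\frac C\alpha\Big[B^2\Big(1+\frac{n\kappa}{\sigma^2}\Big)+\bar\gamma+\varepsilon^2n\log\frac1\varepsilon\Big]\,\hat k_t(\mathbf x,\mathbf x).\tag{13}$$

Finally, tuning the weight function of an RCGP cannot remove its dependence on the range.

**Proposition 5.** *(Fixed weights depend on the range)* Let $0<\varepsilon<1$. Let all inputs equal $\mathbf x$, with $k(\mathbf x,\mathbf x)\ge(20\sigma/\varepsilon)^2$. Let $w>0$ be a differentiable weight function with $w$, $yw^2$ and $\partial_yw^2$ bounded. It may depend on $k$, $\sigma$ and $\varepsilon$, but not on $n$. Then for some causal adversary the RCGP mean at $\mathbf x$ converges as $n\to\infty$, and with probability at least $1/7$ its limit differs from $f(\mathbf x)$ by more than $\sigma$.

In the same setting, with $\varepsilon\le\varepsilon_0$ and exact computation, Equation 9 shows that the expected long-run fraction of such errors for SignGP is $O(\varepsilon^2\log(1/\varepsilon))$.

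## 5 Conclusion

Under small Huber contamination by a causal adversary, one conjugate pass approximates the outlier-free GP posterior with constants that hold for all kernels. The costs of contamination and of limited computation add. Under the regularity conditions of Section 4, the contamination cost is optimal up to a logarithm.

The analysis is theoretical, and its constants are too conservative to guide tuning. It assumes that $k$, $\sigma$ and $\varepsilon$ are known, and it does not cover response-dependent actions such as conjugate gradients. We do not know whether the factor $\log(1/\varepsilon)$ is necessary, or whether Theorem 1 holds against an adversary who knows $f$.

## A Proof of Theorem 1

In Appendices A to C we rescale so that $\sigma=1$. The proof uses a potential made of a quadratic form and a log-determinant, as is common in online regression (Azoury and Warmuth, 2001). Here the comparator is the moving clean posterior.

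**Precision form.** Write $\phi_t=\phi(\mathbf x_t)$ and $\|g\|_\Lambda^2=\langle g,\Lambda g\rangle$. By the Sherman–Morrison formula, $c_t(\mathbf x,\mathbf x')=\langle\phi(\mathbf x),\Lambda_t^{-1}\phi(\mathbf x')\rangle$, where $\Lambda_0=I$ on $V$ and

$$\Lambda_t=\Lambda_{t-1}+\frac{\phi_t\phi_t^\top}{\nu_t}\ \ \text{(accept)},\qquad\Lambda_t=\Lambda_{t-1}-\frac{\phi_t\phi_t^\top}{1+2q_t}\ \ \text{(reject)}.\tag{S1}$$

The determinant is multiplied by $1+q_t/\nu_t$ or by $(1+q_t)/(1+2q_t)$, respectively. Both factors are positive, so $\Lambda_t$ stays positive definite. Since $\nu_t\ge1$,

$$\Lambda_t\preceq\Lambda_t^*:=I+\sum_{j\le t}\phi_j\phi_j^\top.\tag{S2}$$

For $g\in V$ and $e=g(\mathbf x_t)-\hat\mu_{t-1}(\mathbf x_t)$, completing the square gives

$$\|g-\hat\mu_t\|^2_{\Lambda_t}-\|g-\hat\mu_{t-1}\|^2_{\Lambda_{t-1}}=\begin{cases}\dfrac{(e-r_t)^2}{\nu_t}-\dfrac{r_t^2}{\nu_t+q_t}&\text{(accept)},\\[2ex]-\dfrac{e^2}{1+2q_t}&\text{(reject)}.\end{cases}\tag{S3}$$

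Each step therefore reduces to the following scalar inequality.

**Lemma 6.** Let $\varepsilon\le\varepsilon_0$, $a,\delta\in\mathbb R$ and $0\le v\le q$. Put $\nu=\max(1,q/h)$, $Q=q/\nu=\min(q,h)$ and $\ell=v/(1+v)$. Let $\zeta\sim\mathcal N(0,1+v)$, and set $r^\circ=a+\zeta$ and $e=a-\delta+\ell\zeta$. Define

$$Z_+(r)=\frac{(e-r)^2}\nu-\frac{r^2}{\nu+q}-2\log(1+Q),\qquad Z_-=-\frac{e^2}{1+2q}+2\log\frac{1+2q}{1+q}.$$

Let $r$ be any random variable with $\mathbb P(r\ne r^\circ)\le\varepsilon$. Let $Z=Z_+(r)$ if $r^2\le\tau^2(1+q)$, and $Z=Z_-$ otherwise. Then, with

$$D=\frac{a^2+q-v}{1+q},\qquad J=\log(1+v/h),$$

we have

$$\Delta:=\mathbb EZ+\ell+2\log(1+v)\le-\frac D{20}+C(J+\delta^2+\varepsilon^2\tau^2).\tag{S4}$$

*Proof:* Put

$$s=\sqrt{1+q},\quad p=|a|/s,\quad u=|a-\delta|/s,\quad G=|\zeta|/s,\quad U=\tau+G.$$

The variable $\zeta/s$ is a centered Gaussian with variance at most one. We will use

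$$p^2\le D\le p^2+1,\qquad u^2\le2D+2\delta^2,\qquad s^2\le\nu+q\le2s^2.$$

*Step 1: a bound on $Q$.* We claim that

$$Q/h\le4D+3J.\tag{S5}$$

If $v\ge h/2$, then $3J\ge1$. If $v<h/2$ and $q>h$, then $D\ge1/4$. If $v<h/2$ and $q\le h$, then $(q-v)/h\le2D$ and $v/h\le3J/2$. This proves the claim.

*Step 2: rare events cost little.* Rewrite

$$Z_+(r)=\frac{e^2-2er}\nu+\frac{Qr^2}{\nu+q}-2\log(1+Q).$$

We have $s^2/\nu\le1+Q$ and $|e|/s\le u+\ell U$. Also $\ell\le\min(1,Q)$, so $(1+Q)\ell\le2Q$. Hence, whenever $|r|\le sU$,

$$|Z_+(r)|\le(1+Q)(u^2+4uU+3\ell U^2)+3QU^2\le W:=11(hu^2+uU+QU^2),$$

where the last step uses $4QuU\le2Qu^2+2QU^2$. Likewise $|Z_-|\le2u^2+2QU^2+2Q\le W$. Thus $|Z|\le W$ always, and $|Z_+(r^\circ)|\le W$ if $p\le\tau$.

Let $\Omega$ be any event of probability at most $2\varepsilon$. The Gaussian tail bound gives

$$\mathbb E[U^2\mathbf 1_\Omega]\le8\varepsilon\tau^2+4\,\mathbb E[G^2\mathbf 1_{G>\tau}]\le9\varepsilon\tau^2,$$

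and Cauchy–Schwarz then gives $\mathbb E[U\mathbf 1_\Omega]\le5\varepsilon\tau$. Using $\varepsilon\tau^2h=c_0$ and $5\varepsilon\tau u\le c_0u^2+C\varepsilon^2\tau^2$, we obtain

$$\mathbb E[W\mathbf 1_\Omega]\le11c_0(3u^2+9Q/h)+C\varepsilon^2\tau^2.$$

By (S5) and the bound on $u^2$, the coefficient of $D$ on the right is at most $462c_0\le1/20$. Therefore

$$\mathbb E[W\mathbf 1_\Omega]\le\frac D{20}+C(J+\delta^2+\varepsilon^2\tau^2).\tag{S6}$$

*Step 3: the case $p\le\tau/2$.* Let $\Omega=\{r\ne r^\circ\}\cup\{G>\tau/2\}$. Its probability is at most $\varepsilon+2e^{-\tau^2/8}\le2\varepsilon$. Outside $\Omega$ we have $Z=Z_+(r^\circ)$, so

$$\mathbb EZ\le\mathbb EZ_+(r^\circ)+2\,\mathbb E[W\mathbf 1_\Omega].$$

Since $\mathbb E(e-r^\circ)^2=\delta^2+1-\ell$ and $\nu\ge1$,

$$\mathbb EZ_+(r^\circ)+\ell+2\log(1+v)\le\Delta_0:=\delta^2+1-\frac{a^2+1+v}{\nu+q}-2\log\frac{1+Q}{1+v}.$$

If $q\le h$, then $\nu=1$ and $Q=q$. The inequality $\log\frac{1+q}{1+v}\ge\frac{q-v}{1+q}$ gives $\Delta_0\le\delta^2-D$.

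If $q>h$, then $\Delta_0\le\delta^2+1-p^2/2+2\log\frac{1+v}{1+h}$. For $v\le h/6$ the last term is at most $-2\log3<-2$, because $h\ge6$. For $v>h/6$ it is at most $2J$, and $2\le13J$. Either way, $\Delta_0\le\delta^2-p^2/2-1+15J$.

In all cases $\Delta_0\le\delta^2-D/2+15J$. Adding twice (S6) proves (S4).

*Step 4: the case $p>\tau/2$.* Here a clean response makes progress whether it is accepted or rejected. We have $(r^\circ)^2\ge a^2/2-\zeta^2$ and $e^2\ge a^2/2-2\delta^2-2\zeta^2$. It follows that

$$\max\{Z_+(r^\circ),Z_-\}\le-\frac{p^2}4+Y,\qquad Y=2\delta^2+2(1-\ell)^2\zeta^2+G^2+2.$$

The variable $Y$ is nonnegative and $\mathbb EY\le2\delta^2+5$. Since $1+h\le1/\varepsilon$, we also have $\log(1+v)\le\log(1/\varepsilon)+J$. With $\Omega=\{r\ne r^\circ\}$, these bounds give

$$\Delta\le-\frac{p^2}5+6+2\log\frac1\varepsilon+2\delta^2+2J+\mathbb E[W\mathbf 1_\Omega].$$

Now $p^2/10>3\log(1/\varepsilon)\ge2\log(1/\varepsilon)+7$. The first three terms therefore sum to at most $-p^2/10-1\le-D/10$. Adding (S6) proves (S4). $\square$

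**The reference filter.** If $V=\mathcal H_k$, replacing $V$ by the span of the $k(\cdot,\mathbf x_t)$ changes neither $\hat\pi_t$ nor $\mathcal R$. So we may assume that $V$ is finite-dimensional. Decompose $f=f_V+f_\perp$, where $f_V$ is a standard Gaussian element of $V$ and $f_\perp\sim\mathcal{GP}(0,k^{\text{comp}})$ is independent of it.

Let $\mathcal G_t$ be generated by the adversary's seed and by $(y_j^*,b_j)_{j\le t}$. Let $\mathcal F_t$ be generated by $\mathcal G_t$ and $f_\perp$. By causality, the state of SignGP at time $t$ is $\mathcal G_t$-measurable. It is also bounded, so all expectations below are finite.

Given $\mathcal G_t$, the law of $f$ is $\mathcal{GP}(\mu_t,k_t)$. Given $\mathcal F_t$, the law of $f_V$ is its posterior from the data $y_j^*-f_\perp(\mathbf x_j)$, $j\le t$. We write this law as $\mathcal N(m_t,(\Lambda_t^*)^{-1})$. Define

$$\bar v_t=\langle\phi_t,(\Lambda^*_{t-1})^{-1}\phi_t\rangle,\qquad\ell_t=\frac{\bar v_t}{1+\bar v_t},\qquad\delta_t=f_\perp(\mathbf x_t),$$

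$$\zeta_t=y_t^*-\delta_t-m_{t-1}(\mathbf x_t),\qquad a_t=m_{t-1}(\mathbf x_t)+\delta_t-\hat\mu_{t-1}(\mathbf x_t).$$

Given $\mathcal F_{t-1}$, we have $\zeta_t\sim\mathcal N(0,1+\bar v_t)$, and

$$m_t=m_{t-1}+\frac{\zeta_t}{1+\bar v_t}(\Lambda_{t-1}^*)^{-1}\phi_t.$$

By (S2), $\bar v_t\le q_t$. The clean residual is $y_t^*-\hat\mu_{t-1}(\mathbf x_t)=a_t+\zeta_t$, and

$$m_t(\mathbf x_t)-\hat\mu_{t-1}(\mathbf x_t)=a_t-\delta_t+\ell_t\zeta_t.$$

**The potential.** Let

$$\Phi_t=\|m_t-\hat\mu_t\|^2_{\Lambda_t}+2\log\frac{\det\Lambda_t^*}{\det\Lambda_t}.$$

Both terms are nonnegative, and $\Phi_0=0$. Since $\zeta_t$ is centered and $\Lambda_{t-1}\preceq\Lambda_{t-1}^*$,

$$\mathbb E\big[\|m_t-\hat\mu_{t-1}\|^2_{\Lambda_{t-1}}\mid\mathcal F_{t-1}\big]\le\|m_{t-1}-\hat\mu_{t-1}\|_{\Lambda_{t-1}}^2+\ell_t.$$

Apply (S3) with $g=m_t$, and use the determinant factors following (S1) together with $\det\Lambda_t^*=(1+\bar v_t)\det\Lambda_{t-1}^*$. This shows that $\mathbb E[\Phi_t-\Phi_{t-1}\mid\mathcal F_{t-1}]$ is at most the quantity $\Delta$ of Lemma 6 for $(a,\delta,v,q)=(a_t,\delta_t,\bar v_t,q_t)$.

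We have $\bar v_t=\operatorname{Var}(f(\mathbf x_t)\mid\mathcal F_{t-1})\le v_t$. By concavity of the logarithm,

$$\log(1+\bar v_t/h)\le(\tau^2/c_0)\log(1+\varepsilon v_t).$$

Also $\mathbb E\delta_t^2=k^{\text{comp}}(\mathbf x_t,\mathbf x_t)$. Summing (S4) over $t$ gives

$$\mathbb E\Phi_n+\frac1{20}\sum_{t=1}^n\mathbb E\,\frac{a_t^2+q_t-\bar v_t}{1+q_t}\le C\mathcal R.\tag{S7}$$

**Proof of Equation 6.** Let

$$\mathrm{KL}_V=\mathrm{KL}\big(\mathcal N(m_n,(\Lambda_n^*)^{-1})\,\|\,\mathcal N(\hat\mu_n,\Lambda_n^{-1})\big).$$

By (S2), $\operatorname{Tr}(\Lambda_n(\Lambda_n^*)^{-1})\le\dim V$. The formula for the divergence between Gaussians then gives $2\,\mathrm{KL}_V\le\Phi_n$.

Under $\hat\pi_n$, the component $f_\perp$ keeps its prior law and stays independent of $f_V$. So the density $\hat p$ of $\hat\pi_n$ with respect to the prior depends only on $f_V$. Let $\mathbf K_V=[\langle\phi_j,\phi_l\rangle]_{j,l}$. Conditioning on $\mathcal G_n$ and on $\mathcal F_n$, respectively, gives

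$$\mathbb E\,\mathrm{KL}(\pi_*\|\hat\pi_n)=\tfrac12\log\det(\mathbf I+\mathbf K)-\mathbb E\log\hat p(f_V),$$

$$\mathbb E\,\mathrm{KL}_V=\tfrac12\log\det(\mathbf I+\mathbf K_V)-\mathbb E\log\hat p(f_V).$$

The difference is at most $\frac12\operatorname{Tr}(\mathbf K-\mathbf K_V)\le\mathcal R/2$. Combining this with (S7) proves Equation 6.

**Proof of Equation 7.** Let $d_t=\mu_{t-1}(\mathbf x_t)-\hat\mu_{t-1}(\mathbf x_t)$. Since $a_t=\mathbb E[f(\mathbf x_t)\mid\mathcal F_{t-1}]-\hat\mu_{t-1}(\mathbf x_t)$, the law of total variance gives

$$\mathbb E[a_t^2\mid\mathcal G_{t-1}]=d_t^2+v_t-\bar v_t.$$

The variable $q_t$ is $\mathcal G_{t-1}$-measurable, and $(v_t-\bar v_t)+(q_t-\bar v_t)\ge|q_t-v_t|$. Hence (S7) yields

$$\sum_{t=1}^n\mathbb E\,\frac{d_t^2+|q_t-v_t|}{1+q_t}\le C\mathcal R.$$

Replacing $q_t$ by $\hat k_{t-1}(\mathbf x_t,\mathbf x_t)=q_t+k^{\text{comp}}(\mathbf x_t,\mathbf x_t)$ increases the $t$-th term by at most $k^{\text{comp}}(\mathbf x_t,\mathbf x_t)$. $\square$

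**Proof of Corollary 2.** The set $A$ is $\mathcal G_n$-measurable, so $\mathbb P(f\in A)=\mathbb E\,\pi_*(A)$. Pinsker's and Jensen's inequalities give Equation 8.

In Equation 9, a step with $v_t>1$ contributes at most $1=\min(v_t,1)$. For a step with $v_t\le1$, conditioning on $\mathcal G_{t-1}$ bounds the contribution by $v_t+\mathbb E\min(d_t^2,1)$. Put $\rho=|\hat k_{t-1}(\mathbf x_t,\mathbf x_t)-v_t|$. The $t$-th ratio in Equation 7 is then at least

$$\frac{d_t^2+\rho}{2+\rho}\ge\tfrac12\min(d_t^2,1).$$

Summing over $t$ completes the proof. $\square$

## B Proof of Theorem 3

For a causal adversary, $\pi_*$ is the law of $f$ given $(\mathbf y^*,\mathbf y)$. The expected divergence is minimized by reporting the law of $f$ given $\mathbf y$. Writing $I$ for mutual information, we get

$$\mathbb E\,\mathrm{KL}(\pi_*\|\hat\pi)\ge I(f;\mathbf y^*\mid\mathbf y)=\gamma-I(f;\mathbf y).\tag{S8}$$

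Let $\lambda_j$ be the eigenvalues of $\mathbf K$.

**Erasures.** Let the adversary set $y_t=0$ whenever $b_t=1$. Revealing the $b_t$ can only increase the information. By concavity of $\log\det$,

$$I(f;\mathbf y)\le\tfrac12\mathbb E\log\det\big(\mathbf I+\mathbf K^{1/2}\operatorname{diag}(1-b_t)\mathbf K^{1/2}\big)\le\tfrac12\log\det(\mathbf I+(1-\varepsilon)\mathbf K).$$

So (S8) is at least $\frac\varepsilon2\sum_j\frac{\lambda_j}{1+\lambda_j}\ge\varepsilon N/4$.

**Correlated shifts.** Put

$$\beta=\min\Big\{\varepsilon^{-2},\frac1{48\max_t\mathbf P_{tt}}\Big\},\qquad z=\varepsilon^2\beta\le1.$$

The adversary draws $\mathbf S\sim\mathcal N(\mathbf 0,\beta\mathbf P)$ and reports $y_t=y_t^*+b_tS_t$. Then $y_t=f(\mathbf x_t)+e_t$, where the noise $e_t=\xi_t+b_tS_t$ is independent of $f$. We compare $\mathbf e$ with $\boldsymbol\xi+\varepsilon\mathbf S\sim\mathcal N(\mathbf 0,\mathbf M)$, where $\mathbf M=\mathbf I+z\mathbf P$.

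Fix $S_t=s$ and let $T=(b_t-\varepsilon)s$. Then $\mathbb ET=0$ and $|\mathbb ET^j|\le\varepsilon|s|^j$ for $j\ge2$. Let $T'$ be an independent copy of $T$. The $\chi^2$-divergence of the law of $e_t$ from $\mathcal N(\varepsilon s,1)$ equals

$$\mathbb E\exp(TT')-1=\sum_{j\ge2}\frac{(\mathbb ET^j)^2}{j!}\le\varepsilon^2\big(\exp(s^2)-1-s^2\big).$$

For $s\sim\mathcal N(0,\omega)$ with $\omega\le1/4$, the last factor has mean $(1-2\omega)^{-1/2}-1-\omega\le3\omega^2$. The Kullback–Leibler divergence is at most the $\chi^2$-divergence, and the coordinates are independent given $\mathbf S$. By data processing,

$$\mathrm{KL}\big(\mathrm{Law}(\mathbf e)\,\|\,\mathcal N(\mathbf 0,\mathbf M)\big)\le3\varepsilon^2\sum_t(\beta\mathbf P_{tt})^2\le\frac{zN}{16}.\tag{S9}$$

For any density $p_0$ we have $I(f;\mathbf y)\le\mathbb E\log\frac{p(\mathbf y\mid f)}{p_0(\mathbf y)}$. Taking $p_0=\mathcal N(\mathbf 0,\mathbf K+\mathbf M)$ and using (S9),

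$$I(f;\mathbf y)\le\frac{zN}{16}+\mathbb E\log\frac{\mathcal N(\mathbf e;\mathbf 0,\mathbf M)}{\mathcal N(\mathbf y;\mathbf 0,\mathbf K+\mathbf M)}.$$

The vector $\mathbf e$ is centered with covariance $\mathbf M+\mathbf D$, where $\mathbf D=\varepsilon(1-\varepsilon)\beta\operatorname{diag}(\mathbf P_{tt})$. So the last expectation equals

$$\tfrac12\log\frac{\det(\mathbf K+\mathbf M)}{\det\mathbf M}-\tfrac12\operatorname{Tr}\big[(\mathbf M^{-1}-(\mathbf K+\mathbf M)^{-1})\mathbf D\big],$$

and the trace is nonnegative. Since $\mathbf K$ and $\mathbf M$ commute, (S8) is at least

$$\frac12\sum_{\lambda_j\ge1}\log\Big(1+\frac{\lambda_jz}{1+\lambda_j+z}\Big)-\frac{zN}{16}\ge\frac N2\log\Big(1+\frac z3\Big)-\frac{zN}{16}\ge\frac{zN}{16}.$$

Finally, $zN=\min\{N,\varepsilon^2n/(48\chi)\}$. The stronger of the two adversaries gives Equation 10.

**Diagonal kernels.** Here $v_t=\mathbf K_{tt}$, and we discard coordinates with $v_t=0$. Let the adversary report an independent $\mathcal N(0,1+v_t)$ variable whenever $b_t=1$. Then $y_t$ is independent of $b_t$, so

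$$\operatorname{Var}(f(\mathbf x_t)\mid\mathbf y)\ge(1-\varepsilon)\frac{v_t}{1+v_t}+\varepsilon v_t=\frac{v_t}{1+v_t}(1+\varepsilon v_t).$$

Let $\mathbf f=(f(\mathbf x_t))_{t\le n}$. Its coordinates are independent given $\mathbf y$. Any Gaussian density chosen from $\mathbf y$ has conditional cross-entropy at least $\frac12\log\det(2\pi\mathrm e\operatorname{Cov}(\mathbf f\mid\mathbf y))$. The entropy of $\mathbf f$ under $\pi_*$ is $\frac12\sum_t\log\frac{2\pi\mathrm e\,v_t}{1+v_t}$. Subtracting bounds the divergence between the marginals of $\mathbf f$, and data processing gives Equation 11. $\square$

## C Proof of Proposition 4

Equations (S1) to (S3) hold for adaptive inputs. They also hold for $V=\mathcal H_k$, because $\Lambda_t-I$ has finite rank. By (S2), $\log\det\Lambda_t\le2\bar\gamma$. Hence

$$\Psi_t:=\|g-\hat\mu_t\|^2_{\Lambda_t}-2\log\det\Lambda_t+4\bar\gamma\ \ge\ \|g-\hat\mu_t\|^2_{\Lambda_t}\ge0,$$

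and $\Psi_0=\|g\|^2_{\mathcal H_k}+4\bar\gamma$.

Condition on the past and on $\mathbf x_t$. Apply (S3) and Lemma 6 with $v=0$, $\zeta=\xi_t$, $a=a_t:=f(\mathbf x_t)-\hat\mu_{t-1}(\mathbf x_t)$ and $\delta=(f-g)(\mathbf x_t)$. This gives

$$\mathbb E[\Psi_t-\Psi_{t-1}\mid\text{past},\mathbf x_t]\le-\frac1{20}\,\frac{a_t^2+q_t}{1+q_t}+C\big((f-g)^2(\mathbf x_t)+\varepsilon^2\tau^2\big).\tag{S10}$$

Summing over $t$ proves Equation 12.

For Equation 13, let $g$ be the projection of $f$ onto $V$. Then $(f-g)^2(\mathbf x)\le B^2k^{\text{comp}}(\mathbf x,\mathbf x)\le B^2\kappa$. By (S10),

$$M_t=\Psi_t+C(n-t)(B^2\kappa+\varepsilon^2\tau^2)$$

is a nonnegative supermartingale. By Ville's inequality, $\max_{t\le n}\Psi_t\le M_0/\alpha$ with probability at least $1-\alpha$. Two applications of Cauchy–Schwarz give

$$|f(\mathbf x)-\hat\mu_t(\mathbf x)|\le\sqrt{\Psi_t\,c_t(\mathbf x,\mathbf x)}+B\sqrt{k^{\text{comp}}(\mathbf x,\mathbf x)}\le\sqrt{(\Psi_t+B^2)\,\hat k_t(\mathbf x,\mathbf x)}.$$

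Equation 13 follows. $\square$

## D Proof of Proposition 5

Write $\theta=f(\mathbf x)\sim\mathcal N(0,R^2)$, with $R\ge20\sigma/\varepsilon$. The RCGP mean at $\mathbf x$ is

$$\frac{\sum_t\psi(y_t)}{R^{-2}+\sum_t\omega(y_t)},\qquad\omega=\frac{2w^2}{\sigma^4},\qquad\psi(y)=y\,\omega(y)-\sigma^2\omega'(y).$$

The functions $\omega$ and $\psi$ are bounded. For $\xi\sim\mathcal N(0,\sigma^2)$, let

$$\bar\omega(\theta)=\mathbb E_\xi\,\omega(\theta+\xi)>0,\qquad T(\theta)=\mathbb E_\xi\,\psi(\theta+\xi)/\bar\omega(\theta).$$

The first adversary changes nothing. By the law of large numbers, the mean converges to $T(\theta)$. Let $p_1=\mathbb P(|T(\theta)-\theta|>\sigma)$.

The second adversary draws an independent copy $\theta'$ of $\theta$ and reports $\theta'$ plus fresh $\mathcal N(0,\sigma^2)$ noise. The mean then converges to

$$T'=(1-\lambda)T(\theta)+\lambda T(\theta'),\qquad\lambda=\frac{\varepsilon\bar\omega(\theta')}{(1-\varepsilon)\bar\omega(\theta)+\varepsilon\bar\omega(\theta')}.$$

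Let $p_2=\mathbb P(|T'-\theta|>\sigma)$.

By symmetry, $\bar\omega(\theta')\ge\bar\omega(\theta)$ with probability at least $1/2$, and on this event $\lambda\ge\varepsilon$. If in addition $|T(\theta)-\theta|\le\sigma$ and $|T(\theta')-\theta'|\le\sigma$, then $|T'-\theta|\ge\varepsilon|\theta-\theta'|-\sigma$. Also

$$\mathbb P(\varepsilon|\theta-\theta'|\le2\sigma)\le\mathbb P(|\theta-\theta'|\le R/10)\le0.06.$$

Therefore $p_2\ge0.44-2p_1$, which gives $\max(p_1,p_2)\ge0.44/3>1/7$. $\square$
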